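# TRACKING A MOMENT PROBLEM WITH A DRIFTING OBJECTIVE: THE OPTIMAL ERROR OF DETERMINISTIC METHODS WHICH ADD ONE POINT PER STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a linear optimization problem over distributions with $m$ moment constraints. Its objective changes from step to step by at most a known amount $\delta$ in the uniform norm. One minimization of the Lagrangian is allowed per step, and other computation is free. For bounded data and a strictly feasible initial distribution, we construct a deterministic method whose duality gap, after an initial period, is $O(\delta m\log(m+1))$ at every step and $O(\delta m)$ at most steps. The constants are absolute. Both orders are optimal for deterministic methods. The worst step is therefore harder than a typical step by a factor of order $\log m$, however long the problem has been observed.

## 1. INTRODUCTION

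This paper determines how closely a changing linear problem over distributions can be followed by generating one new point per step. Such problems arise when a nonlinear functional of a distribution is minimized by successive linearization [1]. The problem at step $s=1,2,\ldots$ is

$$\min_{H\in G}\int_X f_s^0(x)\,dH(x),\qquad G=\Big\{H:\int_X f^i(x)\,dH(x)\le 0,\ i=\overline{1,m}\Big\}.\tag{1}$$

Here $X$ is an arbitrary set and $H$ is a probability distribution with finite support. Put $f=(f^1,\ldots,f^m)$ and $U^+=R^m_+$. The dual function and its optimal value are

$$\varphi^s(u)=\min_{x\in X}\,[f_s^0(x)+u\cdot f(x)],\qquad v_s=\max_{u\in U^+}\varphi^s(u).\tag{2}$$

We use three assumptions.

**A1.** $|f^i(x)|\le M$ for $i=\overline{1,m}$ and $x\in X$, and the minimum in (2) is attained.

**A2.** We are given a finite set $S_1\subset X$ and a distribution $H^0$ on it with $\int f^i\,dH^0\le-\gamma<0$, $i=\overline{1,m}$.

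**A3.** $\sup_x|f^0_{s+1}(x)-f^0_s(x)|\le\delta_s$ for $s\ge0$, where $f^0_0=0$ and the numbers $\delta_0\ge\delta_1\ge\cdots>0$ are known.

A *tracking method* stores a set of points $S_s$. It sees $f$ and the current objective only at stored points. At step $s$ it chooses a trial point $z^s\in U^+$ and receives a minimizer $x^s$ in (2) for $u=z^s$, with ties broken arbitrarily. It sets $S_{s+1}=S_s\cup\{x^s\}$. It then reports a distribution $\bar H^s\in G$ on $S_{s+1}$ and a multiplier $u^s\in U^+$, which need not be the trial point. Its error is the duality gap

$$\varepsilon_s=\Big[\int f^0_s\,d\bar H^s-v_s\Big]+\big[v_s-\varphi^s(u^s)\big].\tag{3}$$

Both terms are nonnegative. We call them the primal and dual errors.

Gaivoronski [1, Algorithm 2a and Theorem 4] performs one iteration of Kelley's method [2] per step. He proves that the dual error tends to zero when $X$ is compact, the constraint functions are continuous, the objectives are equicontinuous and the drift tends to zero. The proof uses compactness and gives no relation between error and drift. We ask for the best such relation that any method can achieve.

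One approach is to restart an optimal cutting-plane method [3,4] periodically. For constant drift $\delta$, the error is then proportional to $\delta$ times the length of a run. This has order $\delta m\log(K/\delta)$, where $K$ depends on the size and conditioning of the data. Another approach uses gradient steps. These give an average error of order $\delta^{1/3}$ for general convex functions, even with noise [5]. Sharper bounds, which involve a condition number, are available under smoothness and strong convexity [6]. The related problem of following a moving point on a line is treated in [7].

Under A1–A3 with constant drift $\delta$, we prove the following.

- After an initial period, an error $O(\delta m\log(m+1))$ can be guaranteed at every step, and an error $O(\delta m)$ at most steps (Theorem 1). The conditioning affects only the length of the initial period. No topology on $X$ is needed.
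- There is a problem on which every method has error at least $\delta m/2$ at every step (Theorem 2).
- For large $m$, every deterministic method can be forced to have both primal and dual error at least $\delta m\ln m/200$ at any prescribed step $s\ge2m^3$ (Theorem 3).

Thus past observations can replace $K/\delta$ in the restart bound by a power of $m$, and no deterministic method can do better. Theorem 1 also covers decreasing drift. Section 5 applies the method to nonlinear functionals.

Several ingredients are borrowed. Exponential weights on the search space are used in [8], and for changing functions in [9]. Cuts near a centroid are analysed in [10], and the rounding of a convex body by shallow cuts in [11]. Our lower bound uses the nested cubes of [3], in the sign-guessing form of [12]. It also uses the observation behind the hardness of volume computation [13], that few queries reveal little about a ball. The additional difficulty here is to keep a hard problem concealed for an arbitrarily long time and then uncover it with little drift.

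## 2. PROPERTIES OF EXPONENTIALLY WEIGHTED MULTIPLIERS

Let $\psi$ be a continuous concave function on $U^+$ with $\psi(u)\le\mathrm{const}-\gamma\sum_i u_i$, and let $t=\max\psi$. For a *temperature* $\tau>0$ put

$$Z(\psi,\tau)=\int_{U^+}e^{\psi(u)/\tau}\,du .$$

Let $\pi$ be the distribution with density $e^{\psi/\tau}/Z(\psi,\tau)$. Denote its mean by $\mu$ and its covariance matrix by $\Sigma$.

We need one published fact [14, Lemmas 5.4 and 5.5]. If a real random variable $Y$ has a log-concave density and standard deviation $\operatorname{sd}Y$, then $P(Y\ge EY)\ge1/e$ and the density is at most $1/\operatorname{sd}Y$. Hence

$$P(Y\ge EY+\beta\operatorname{sd}Y)\ge 1/e-\beta,\qquad\beta\ge0.\tag{4}$$

Applying (4) to $-Y$ shows that

$$\operatorname{sd}Y\le e\,EY\quad\text{if } Y\ge0.\tag{5}$$

These inequalities apply to every nonconstant affine function of a random vector with a log-concave density.

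**Lemma 1**

1. If $\lambda\ge1$, then $\lambda^{-m}Z(\psi-t,\tau)\le Z(\psi-t,\tau/\lambda)\le Z(\psi-t,\tau)$.

2. If $w^T\Sigma w=1$, then for all $y\in U^+$
$$\frac{\psi(y)-t}{\tau}\le m-\frac{|w\cdot(y-\mu)|}{8}.$$

3. If $w^T\Sigma w\le1$, then $z=\mu+\Sigma w/10$ belongs to $U^+$. Every affine function $a$ with $a(z)<t-2(m+1)\tau$ satisfies
$$Z(\min\{\psi,a\},\tau)\le\tfrac34Z(\psi,\tau).$$

**Proof**

1. The upper estimate follows from $\psi\le t$. For the lower one, let $u^*$ maximize $\psi$ and substitute $u=u^*+(u'-u^*)/\lambda$ with $u'\in U^+$. Concavity gives $\lambda(\psi(u)-t)\ge\psi(u')-t$.

2. Put $d=(t-\psi(y))/\tau$ and $\alpha=1/(2(m+d))$. The map $u\mapsto(1-\alpha)u+\alpha y$ lowers $\psi$ by at most $\alpha d\tau$. It therefore multiplies the $\pi$-measure of a set by at least
$$(1-\alpha)^me^{-\alpha d}\ge1-\alpha(m+d)=\tfrac12 .$$
By Chebyshev's inequality, the set $\{u\in U^+:|w\cdot(u-\mu)|\le2\}$ has measure at least $3/4$. Its image has measure at least $3/8$, so the two sets meet. This gives $\alpha|w\cdot(y-\mu)|\le4$, which is the assertion.

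3. By the Cauchy–Schwarz inequality, $|a(z)-a(\mu)|\le\operatorname{sd}a(u)/10$ for every affine $a$. Taking the coordinate functions and using (5), we obtain $z\in U^+$.

Let $(u,r)$ have density proportional to $e^{r/\tau}$ on $\{u\in U^+,\ r\le\psi(u)\}$. This density is log-concave. The law of $u$ is $\pi$, and $\psi(u)-r$ is exponential with mean $\tau$. Differentiating the lower estimate of part 1 at $\lambda=1$ gives $E(t-\psi(u))\le m\tau$. Hence $E(t-r)\le(m+1)\tau$, and (5) gives $\operatorname{sd}r\le e(m+1)\tau$.

For $Y=r-a(u)$ we have $\operatorname{sd}a(u)\le\operatorname{sd}Y+\operatorname{sd}r$. Consequently
$$EY\ge t-(m+1)\tau-a(z)-\frac{\operatorname{sd}Y+e(m+1)\tau}{10}\ge-\frac{\operatorname{sd}Y}{10}.$$
By (4), $P(Y\ge0)\ge1/e-1/10>1/4$. Finally, $P(Y\le0)=Z(\min\{\psi,a\},\tau)/Z(\psi,\tau)$. ∎

At step $s$ we apply the lemma to the cutting-plane model

$$\psi^s(u)=\min_{x\in S_s}[f^0_s(x)+u\cdot f(x)]\ \ge\ \varphi^s(u)$$

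at a temperature $\tau_s$, and write $t_s,\mu_s,\Sigma_s$ for the corresponding quantities. By linear programming duality, $t_s$ is the optimal value of (1) restricted to $S_s$.

Trial points will have the form $z^s=\mu_s+\Sigma_sw/10$ with $w^T\Sigma_sw\le1$. We call step $s$ *accepted* if

$$\varphi^s(z^s)\ge t_s-2(m+1)\tau_s,\tag{6}$$

and *rejected* otherwise. The quality of the model is measured by

$$W_s=\ln Z(\psi^s,\tau_s)-\ln Z(\varphi^s,\tau_s)\ge0 .$$

This quantity is used only in the proofs.

**Lemma 2**

Suppose that A1 and A2 hold and that $\sup_x|f^0_{s+1}-f^0_s|\le\delta_s$. If step $s$ is rejected and $\tau_{s+1}=\tau_s$, then

$$W_{s+1}\le W_s-\tfrac14+2\delta_s/\tau_{s+1}.\tag{7}$$

If it is accepted and $\tau_{s+1}\le\tau_s$, then

$$W_{s+1}\le W_s+(3m+2)(\tau_s/\tau_{s+1}-1)+2\delta_s/\tau_{s+1}.\tag{8}$$

Moreover,

$$W_1\le 2\sup_x|f^0_1(x)|/\tau_1+m\ln(M/\gamma).\tag{9}$$

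**Proof**

Let $a_s(u)=f_s^0(x^s)+u\cdot f(x^s)$. Then $a_s(z^s)=\varphi^s(z^s)$, and

$$\psi^{s+1}\le\min\{\psi^s,a_s\}+\delta_s,\qquad|\varphi^{s+1}-\varphi^s|\le\delta_s.\tag{10}$$

Inequality (7) follows from (10) and part 3 of Lemma 1, since $\ln(4/3)>1/4$.

For (8), apply part 1 of Lemma 1 to $\psi^s$ and to $\varphi^s$ with $\lambda=\tau_s/\tau_{s+1}$. The change of temperature raises $W_s$ by at most $(\lambda-1)(t_s-v_s)/\tau_s+m\ln\lambda$. By (6) this is at most $(3m+2)(\lambda-1)$. Now apply (10).

To obtain (9), integrate the bounds $\psi^1(u)\le\sup|f_1^0|-\gamma\sum u_i$ and $\varphi^1(u)\ge-\sup|f_1^0|-M\sum u_i$. ∎

## 3. A METHOD WITH A GUARANTEE AT EVERY STEP

Lemma 2 limits the frequency of rejected steps. To limit the length of a run of them, we must also keep $W_s$ small. We displace the trial points slightly so that the accepted ones span a large simplex, on which $\varphi^s$ is known to be nearly maximal.

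**Algorithm 1**

1. Fix $\kappa\ge40$ and put $\tau_1=\kappa\delta_0$. Start with an empty list of multipliers. Report $H^0$ and $u=0$ until a step is accepted.

2. Suppose that at step $s$ the list is $y^0,\ldots,y^{k-1}$, where $0\le k\le m$.

(i) If $k=0$, take $w=0$. Otherwise choose $w$ such that
$$w\cdot(y^j-y^0)=0\ \ (j<k),\qquad w^T\Sigma_sw=1,\qquad w\cdot(\mu_s-y^0)\ge0 .$$

(ii) Minimize the Lagrangian at $z^s=\mu_s+\Sigma_sw/10$ and store the minimizer.

(iii) If (6) holds, append $y^k=z^s$ to the list. Report $u^s=z^s$ and a solution $\bar H^s$ of (1) restricted to $S_s$. If (6) fails, repeat the previous report.

(iv) If the list now has $m+1$ elements, empty it and put $\tau_{s+1}=\max\{\tau_s/2,\ \kappa\delta_s\}$. This ends a *cycle*. Otherwise put $\tau_{s+1}=\tau_s$.

Define

$$L=\lceil40m(\ln m+11)\rceil,\qquad s_0=\lceil20m\ln(M/\gamma)\rceil+13m,$$

$$\bar\delta_s=\max_{0\le q\le s}\ \delta_q\,2^{-(s-\max\{q,s_0\})/L}.$$

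**Theorem 1**

Suppose that A1–A3 hold. Then Algorithm 1 has the following properties.

1. For every $s\ge s_0+L$,
$$\varepsilon_s\le\big(8\kappa(m+1)+4L\big)\bar\delta_s .$$

2. For every $n$, the stronger inequality $\varepsilon_s\le8\kappa(m+1)\bar\delta_s$ fails for at most
$$8n/\kappa+s_0+20m\log_2(\delta_0/\delta_n)$$
of the steps $s_0+L\le s\le n$.

**Proof**

The temperatures are nonincreasing and satisfy $\tau_{s+1}\ge\kappa\delta_s$. The last terms in (7) and (8) are therefore at most $2/\kappa$.

1. We first bound the length of a cycle. By Lemma 2 and $W_s\ge0$, every cycle ends. Suppose that a cycle occupies the steps $p,\ldots,q$ and has length $\ell$. It contains $\ell-m-1$ rejected steps, all before $q$. Thus
$$0\le W_q\le W_p-(\ell-m-1)/4+2\ell/\kappa .$$
Since $\kappa\ge40$, this gives
$$\ell\le5W_p+3m.\tag{11}$$

2. We next bound $W_q$ without reference to $W_p$. Let $\tau$ be the temperature of the cycle and put $D=\ell/\kappa$. The total drift within the cycle is at most $D\tau$. Suppose that $y^k$ was accepted at step $r_k$, with vector $w_k$. By (6) and (10),
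$$t_{r_k}\le v_q+(D+2m+2)\tau,\qquad\psi^q\le\psi^{r_k}+D\tau .$$
Applying part 2 of Lemma 1 at the steps $r_1,\ldots,r_m$, we get
$$\frac{\psi^q(u)-v_q}{\tau}\le2D+3m+2-\frac18\max_{1\le k\le m}|w_k\cdot(u-\mu_{r_k})|.\tag{12}$$

By rule (i), the matrix with entries $w_k\cdot(y^j-y^0)$, $1\le j,k\le m$, is triangular, and its diagonal entries are at least $1/10$. Hence
$$\Delta_w=|\det(w_1,\ldots,w_m)|,\qquad\Delta_y=|\det(y^1-y^0,\ldots,y^m-y^0)|$$
satisfy $\Delta_w\Delta_y\ge10^{-m}$. The integral of $e^{-\|\xi\|_\infty/8}$ over $R^m$ equals $16^mm!$, so (12) gives
$$Z(\psi^q-v_q,\tau)\le e^{2D+3m+2}\,16^m\,m!/\Delta_w .$$

On the other hand, (6), (10) and $t_{r_k}\ge v_{r_k}$ imply
$$\varphi^q(y^k)\ge v_q-(2D+2m+2)\tau,\qquad k=\overline{0,m}.$$
By concavity this inequality holds on the simplex with vertices $y^k$. Therefore
$$Z(\varphi^q-v_q,\tau)\ge e^{-2D-2m-2}\,\Delta_y/m! .$$
Dividing the two estimates yields
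$$W_q\le4D+5m+4+m\ln160+2\ln m!\le4\ell/\kappa+2m\ln m+15m.\tag{13}$$

3. By (8), $W_{q+1}\le W_q+6m$. Combining this with (11) and (13), we find that the length $\ell'$ of the next cycle satisfies
$$\ell'\le\ell/2+10m\ln m+108m\le\ell/2+L/4 .$$
Thus $\ell\le L$ implies $\ell'\le L$, while $\ell>L$ implies $\ell'\le3\ell/4$. The cycles longer than $L$ therefore come first. By (9) and (11), their total length is at most $4(5W_1+3m)\le s_0$. It follows that any $L$ consecutive steps after step $s_0$ include the end of a cycle.

4. Let $s\ge s_0+L$, and let $r\le s$ be the last accepted step. Part 3 gives $r>s-L$, and hence $\delta_r\le2\bar\delta_s$.

Regard step $0$ as the end of a cycle. By rule (iv), $\tau_r=\kappa\delta_q2^{-\nu}$ for some cycle end $q<r$, where $\nu$ is the number of cycle ends strictly between $q$ and $r$. Part 3 gives $\nu\ge(s-\max\{q,s_0\})/L-2$, so $\tau_r\le4\kappa\bar\delta_s$.

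The pair reported at step $s$ had gap at most $2(m+1)\tau_r$ at step $r$. Its gap has since grown by at most $2\delta_r$ per step. Thus
$$\varepsilon_s\le8\kappa(m+1)\bar\delta_s+4(s-r)\bar\delta_s .$$
This proves assertion 1. It also proves the stronger inequality whenever step $s$ is accepted.

5. It remains to count the rejected steps. Sum (7) and (8) over $s\le n$, using $\lambda-1\le\log_2\lambda$ for $1\le\lambda\le2$. The number of rejected steps is at most
$$4W_1+8n/\kappa+4(3m+2)\log_2(\tau_1/\tau_{n+1}).$$
Since $4W_1\le s_0$ and $\tau_1/\tau_{n+1}\le\delta_0/\delta_n$, assertion 2 follows. ∎

**Remark.** If $\delta_s=\delta$ for $s\ge1$, then $\bar\delta_s=\delta$ as soon as $s\ge s_0+L\log_2(\delta_0/\delta)$. More generally, $\bar\delta_s=\delta_s$ for large $s$ whenever $\delta_{s+1}/\delta_s\to1$. In this case the choice $\kappa=40$ gives
$$\limsup_{s\to\infty}\ \varepsilon_s/\delta_s\le6L,$$
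and $\varepsilon_s\le320(m+1)\delta_s$ on a set of steps of lower density at least $4/5$. For any sequence in A3 with $\delta_s\to0$ we obtain $\varepsilon_s\to0$, without compactness or equicontinuity.

**Remark.** The current costs of old points need not be observed. The same proof applies to the model $\psi^{s+1}=\min\{\psi^s,a_s\}+\delta_s$, which replaces these costs by upper bounds. After initialization, the method then uses only one value and one supergradient of $\varphi^s$ per step.

## 4. LOWER BOUNDS FOR THE TRACKING ERROR

In this section $\delta_s=\delta$ for $s\ge1$, and the method may observe the current costs of all stored points. The first bound reflects the time needed to renew $m+1$ support points.

**Theorem 2**

For every $m$ and $\delta$ there is a problem satisfying A1–A3 on which every tracking method, deterministic or randomized, has primal error at least $\delta m/2$ at every step.

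**Proof**

Let $X$ consist of the pairs $(j,r)$ with type $j\in\{0,\ldots,m\}$ and integer date $r$. Put
$$f^i(j,r)=\frac1{m+1}-\mathbf 1_{j=i},\qquad f^0_s(j,r)=\delta\min\{|s-r|,m\}+\delta m\,\mathbf 1_{j\ge1}.$$
Let $S_1$ consist of the points of date $-m$. The uniform distribution on its types $1,\ldots,m$ satisfies A2. The uniform distribution on the points of date $s$ is feasible, so $v_s\le\delta m^2/(m+1)$.

A point generated at step $s$ always has date $s$. Let $a_j$ be the least value of $\min\{s-r,m\}$ over stored points $(j,r)$ of type $j$. Only one point is generated per step, so $\sum_ja_j\ge0+1+\cdots+m$.

A feasible distribution gives mass at least $1/(m+1)$ to each type $j\ge1$, and type $0$ is the cheapest. The cost of such a distribution on stored points is therefore at least
$$\frac{\delta m^2+\delta\sum_ja_j}{m+1}\ge v_s+\frac{\delta m}2 .\qquad∎$$

We now show that the logarithm in Theorem 1 is necessary. A problem which takes order $m\ln m$ steps to solve will be hidden behind two screens. The first is steep, conceals the problem completely, and takes many steps to remove. The second conceals it only in the directions tested during that removal. It can therefore be much flatter, and a small total drift suffices to remove it.

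**Theorem 3**

There is an absolute constant $m_0$ with the following property. Suppose that:

1. $m\ge m_0$, $\delta>0$ and $s^*\ge2m^3$.
2. The tracking method is deterministic.

Then there is a problem satisfying A1–A3, with finite $X$, $M/\gamma=m$ and $\delta_0=m^4\delta$, on which the primal and dual errors at step $s^*$ are each at least $\delta m\ln m/200$.

**Proof**

Throughout, $m$ is assumed large. Put
$$R=m^{2/5},\quad h=m^{-1/10},\quad J=\lfloor\tfrac14\log_{16}m\rfloor,\quad T=\lfloor J(m-1)/4\rfloor-1,\quad N=m^3,$$
and let $q=s^*-T$ and $p=q-N\ge1$. By scaling all the data we may assume that $\delta=2/T$. It suffices to make both errors at least $1/2=\delta T/4$, because $T/4\ge m\ln m/200$ for large $m$.

1. *Form of the problem.* Write $u=u^\circ+y$, where $u^\circ=(m,\ldots,m)$. We describe a point $x$ by a slope $\xi\in R^m$ and heights $\beta_s$, setting
$$f(x)=-\xi,\qquad f^0_s(x)=\xi\cdot u^\circ-\beta_s .$$
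Minimizing the Lagrangian then means maximizing the *score* $\xi\cdot y+\beta_s$, and $-\varphi^s(u)$ is the largest score. The set $X$ has four parts, with the following heights for $s\le s^*$. After step $s^*$ the heights stay fixed.

| Part | Slopes | Height at step $s$ |
|---|---|---|
| $X_A$ | $\pm m$ times the standard unit vectors | $-\delta\max\{s-p,0\}$ |
| $X_B$ | unit vectors $\theta_{p+1},\ldots,\theta_q$ | $-\delta\max\{s-q,0\}$ |
| $X_C$ | given by (15), of length at most $3R\le\sqrt m$ | $0$ |
| $x^*$ | $0$ | $-1/2$ |

Take $S_1=X_A$. The uniform distribution on its points with the plus sign gives $\gamma=1$. Also $M=m$ and $|f^0_1|\le m^2+1/2\le m^4\delta$. Hence A1–A3 hold. We choose the remaining slopes while running the method, and check that every answer is a true maximizer of the score.

2. *Steps $s\le p$.* We answer with a best point of $X_A$. Its score is $m\|y\|_\infty\ge\sqrt m\,\|y\|_2$, which no other point can exceed.

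3. *Steps $p<s\le q$.* For the trial point $y$ we define $\theta_s=y/\|y\|_2$, or take any unit vector if $y=0$. We answer with a best point among $X_A$ and the point of slope $\theta_s$. The score of the answer is at least $\|y\|_2$, so neither $X_B$ nor $x^*$ can exceed it.

These answers determine all the $\theta_s$ without reference to $X_C$. We now choose an orthonormal basis $b_0,\ldots,b_{m-1}$ such that
$$|b_i\cdot\theta_s|\le1/(3R)\qquad\text{for all }i,s.\tag{14}$$
Such a basis exists. A uniformly random unit vector $b$ satisfies $P(|b\cdot\theta|>\alpha)\le2e^{-m\alpha^2/2}$ for each unit $\theta$ [15, Lemma 2.2]. A random orthonormal basis therefore violates (14) with probability at most $2m^4\exp(-m^{1/5}/18)<1$.

From now on $y_i=b_i\cdot y$. Take independent uniform signs $\sigma^r_i$ for $0\le r<J$ and $1\le i<m$, and put
$$c^r_i=\sum_{j<r}8^{-j}\sigma_i^j .$$
The scores of the points of $X_C$ are the linear functions
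$$R\,2^{-r}\Big[\pm(y_i-y_0c_i^{r+1})-\tfrac14\,8^{-r}y_0\Big],\qquad0\le r<J,\quad1\le i<m.\tag{15}$$
We call $r$ the level. The absolute values of the two coefficients in (15) have sum at most $3R$. By (14), each of these scores is at most $\|y\|_2$ at the trial points of steps $p+1,\ldots,q$. All answers given so far are thus correct for every choice of signs.

4. *Steps $q<s\le s^*$.* We expose the signs gradually. Given a trial point $y$, take the first level $r$ which has unexposed signs. The numbers $d_i=y_i-y_0c_i^r$ are known. Expose the remaining signs of this level in decreasing order of $|d_i|$, and stop at the first index with
$$y_0\,\sigma^r_i\,d_i\le0.\tag{16}$$
If the level is used up before this happens, continue with the next level. We say that the procedure fails if it runs out of levels.

Suppose that it stops at level $r$ and index $i$. By (16),
$$|y_i-y_0c_i^{r+1}|=|d_i|+8^{-r}|y_0| .$$
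By the order of exposure, no unexposed index can give a larger value. Hence
$$\omega=\max_j|y_j-y_0c_j^{r+1}|$$
is attained at an exposed index, and $\omega\ge8^{-r}|y_0|$. The best score of level $r$ is therefore determined by the exposed signs, and it is at least $\frac34R2^{-r}\omega\ge0$. Every score of a later level is at most
$$R2^{-r-1}\omega\big(1+\tfrac17+\tfrac1{32}\big)\le\tfrac34R2^{-r}\omega .$$

We answer with a best point among $X_A$, $X_B$ and those points of $X_C$ which are determined by exposed signs, using a fixed rule for ties. This is a true maximizer. Its score is nonnegative, and it is not $x^*$.

Apply the procedure to the $T$ trial points, and then once more to the reported multiplier $u^{s^*}$. Everything the method sees depends only on exposed signs. Each new sign therefore satisfies (16) with conditional probability at least $1/2$. The expected total number of exposed signs is at most $2(T+1)\le J(m-1)/2$. Failure requires all $J(m-1)$ signs to be exposed, so by Markov's inequality it has probability at most $1/2$.

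5. *The hidden optimum.* Define $\bar y$ by $\bar y_0=h$ and $\bar y_i=hc_i^J$. Then $\|\bar y\|_2\le\sqrt m$, so $\bar u=u^\circ+\bar y$ lies in $U^+$. Consider the scores at $\bar y$ at step $s^*$.

The scores of $X_A$ are at most $m^{3/2}-\delta N\le-1$.

Since $|c_i^J-c_i^{r+1}|\le8^{-r}/7$, the scores of level $r$ in $X_C$ are at most
$$-\tfrac3{28}Rh\,16^{-r}\le-\tfrac3{28}m^{1/20}\le-1 .$$

The scores of $X_B$ equal $\theta_s\cdot\bar y-2$. The quantity $\theta_s\cdot\bar y/h-\theta_s\cdot b_0$ is a linear combination of independent signs, whose squared coefficients have sum at most $2$. By Hoeffding's inequality,
$$P\big(\theta_s\cdot\bar y>1\text{ for some }s\big)\le N\exp\big(-(1/h-1)^2/4\big)<\tfrac12 .$$

We can therefore fix the signs so that the procedure does not fail and every point except $x^*$ has score at most $-1$ at $\bar y$.

6. *The errors.* The score of $x^*$ is $-1/2$ everywhere. Part 5 thus gives $v_{s^*}=\varphi^{s^*}(\bar u)=1/2$. By part 4, $\varphi^{s^*}(u^{s^*})\le0$, so the dual error is at least $1/2$.

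The point $x^*$ has never been stored. Every $H\in G$ on stored points consequently satisfies
$$\int f^0_{s^*}\,dH\ge\int\big(f^0_{s^*}+\bar u\cdot f\big)\,dH\ge1 .$$
The primal error is therefore also at least $1/2$. ∎

**Remark.** With countable $X$ and a larger $\delta_0$, a single problem produces these errors infinitely often. A point with slope of length at most $\sqrt m$ and height $-\delta(N+T)$ never scores more than $X_A$. Keep the points of all future repetitions at this height. After step $s^*$, raise $X_A$ back to height zero at rate $\delta$. While it stays there it can supply every answer. During that time, lower the used points to $-\delta(N+T)$ and raise the next group to its initial heights. Then repeat the construction.

**Remark.** For the method of [1], which reports a maximizer of the updated model, the dual error cannot be bounded by a multiple of the drift. Take $m=1$, $\delta\le1$, and four points with Lagrangians
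$$2-u,\qquad-\delta u/8,\qquad1-u,\qquad\delta u/8+\delta/2,$$
of which the first two are stored initially. The method stays at $u=0$. At any chosen step, lower the last function by $\delta$. The method finds this point and reports $u=2$, where the dual error is at least $1-\delta/2$.

## 5. APPLICATION TO NONLINEAR FUNCTIONALS

Consider the problem which motivated tracking in [1], that of minimizing a convex functional $\Psi$ on $G$. Suppose that its derivative at $H$ in the direction $H'-H$ is $\int f^0(x,H)\,d(H'-H)$. The method now causes the drift itself, and can suspend it during rejected steps. This removes the factor $\log m$. Let $C>0$ be such that

$$|f^0(x,H+\alpha(H'-H))-f^0(x,H)|\le C\alpha\tag{17}$$

for all $x\in X$, $H,H'\in G$ and $0\le\alpha\le1$.

**Algorithm 2**

1. Start with $H^0$ and $k=0$.

2. At step $s$ put $f^0_s=f^0(\cdot,H^k)$, $\rho_k=2/(k+2)$ and $\tau_s=C\rho_k/(m+1)$.

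(i) Minimize the Lagrangian at $z^s=\mu_s$ and store the minimizer.

(ii) If (6) holds, let $\bar H$ solve (1) restricted to $S_s$, put $H^{k+1}=(1-\rho_k)H^k+\rho_k\bar H$, and increase $k$ by one.

**Theorem 4**

Suppose that:

1. A1 and A2 hold, and $|f^0(x,H^0)|\le M_0$ on $X$.
2. $\Psi$ is convex on $G$ and satisfies (17).

Put $s_1=8(m+1)M_0/C+4m\ln(M/\gamma)$. Then after $s>s_1$ steps the current distribution belongs to $G$ and satisfies
$$\Psi(H^k)-\inf_G\Psi\le\frac{304\,(m+1)\,C}{s-s_1}.$$

**Proof**

1. Feasibility is preserved by convex combinations. By convexity and (17),
$$\Psi(H^{k+1})-\Psi(H^k)\le\rho_k\int f^0(x,H^{k+1})\,d(\bar H-H^k)\le\rho_k\int f^0(x,H^k)\,d(\bar H-H^k)+2C\rho_k^2 .$$
By (6), $\bar H$ solves the linearized problem to within $2C\rho_k$. Hence $g_k=\Psi(H^k)-\inf_G\Psi$ satisfies
$$g_{k+1}\le(1-\rho_k)g_k+4C\rho_k^2 .$$
Induction, as in [16], gives $g_k\le16C/(k+2)$ for $k\ge1$.

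2. A rejected step causes no drift, and lowers $W_s$ by at least $1/4$. An accepted step causes drift at most $C\rho_k$, and has $\tau_s/\tau_{s+1}\le3/2$. By (8) it raises $W_s$ by at most $\frac92(m+1)$. If $k$ of the first $s$ steps are accepted, then
$$s-k\le4W_1+18(m+1)k .$$
By (9), $4W_1\le s_1$. Thus $k\ge(s-s_1)/(19(m+1))$, and part 1 gives the result. ∎

**Remark.** Under condition (17) the order $mC/s$ cannot be improved. This follows from the usual sparsity argument [16]. Take $X=\{0,\ldots,m\}\times\{1,\ldots,n\}$ with the constraints of Theorem 2, and put
$$\Psi(H)=\tfrac14C(m+1)\sum_xH(\{x\})^2 .$$
Every atom of a feasible distribution has mass at most $2/(m+1)$, so (17) holds. A distribution on $s+m+1$ points has $\Psi\ge C(m+1)/(4(s+m+1))$, whereas $\inf_G\Psi\to0$ as $n\to\infty$. For comparison, the conditional gradient methods of [17] for constrained problems have rate $O(s^{-1/2})$, with much cheaper steps.

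All the bounds above count minimizations of the Lagrangian. We have not analysed the cost of computing $\mu_s$ and $\Sigma_s$. We also do not know whether a randomized method can remove the factor $\log m$ when the sequence of objectives is fixed in advance. The proof of Theorem 3 does not cover that case, because its second screen is built from the method's own trial points.
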